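# Shaped Volatility: A Short-term Bound on Long-term Risk and its Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** STOPS [1] learns from short pieces of trajectories. It penalizes the variance of the per-step reward $R$, and reaches the variance of the return $G$ only through the inequality $\mathbb V(G)\le\mathbb V_\sigma(R)/(1-\gamma)^2$ of Bisi et al. [2]. We ask for the best bound that short-term data can support. Given the second moments of one transition in any feature space, the answer is

$$\operatorname{sd}(G)\le\min_{\Phi}\Big\{\operatorname{sd}\Phi(S_0)+\frac{\operatorname{sd}_\sigma(R+\gamma\Phi'-\Phi)}{1-\gamma}\Big\},$$

where $\Phi$ ranges over the span of the features. There is a companion lower bound. Every law with the correct mean and a standard deviation strictly between the two bounds occurs as a return law. We also find the best bound when the critic is accurate, and when the whole law of a transition is known. For segments of length $T$ from a stationary ergodic chain, the ratio of the bound to the truth tends to an explicit function of $(1-\gamma)T$ that does not depend on the chain.

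## 1 Notation Systems

- An *instance* is an MDP with a fixed stationary policy and a feature map $\phi:\mathcal S\to\mathbb R^d$ whose first coordinate is $1$. It generates states $S_t$ and rewards $R_t$. It is *finite* if these take finitely many values. The discount is $\gamma\in(0,1)$.
- $G_t=\sum_{j\ge0}\gamma^jR_{t+j}$, $G=G_0$ and $J=\mathbb EG$. The value function is $V$, and the mean-variance objective is $J^G_\lambda=J-\lambda\mathbb V(G)$.
- For a process $u=(u_t)$, we write $u'=(u_{t+1})$. A function $f$ of the state is identified with the process $f(S_t)$.
- $\mathbb E_\sigma u=(1-\gamma)\sum_t\gamma^t\mathbb Eu_t$ is the occupancy average. It defines $\mathbb V_\sigma$, $\operatorname{sd}_\sigma$ and the norm $\|u\|^2=\mathbb E_\sigma u^2$. Telescoping gives
$$\mathbb E_\sigma[u-\gamma u']=(1-\gamma)\mathbb Eu_0.\tag{1}$$
- Rewards and features are assumed to have finite norm. By (1), $\|u'\|\le\gamma^{-1/2}\|u\|$, so $(G_t)$ has finite norm too.
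- $\Phi_\omega=\omega^\top\phi$ is a *potential*, and $R^\omega=R+\gamma\Phi'_\omega-\Phi_\omega$ is the *shaped reward* [4].
- $\Sigma=\mathbb E_\sigma[zz^\top]$, with $z=(\phi,R,\phi')$, is the matrix of *transition moments*. By (1), it determines $J$ and the first two moments of $\phi(S_0)$.
- $a(\omega)=\operatorname{sd}\Phi_\omega(S_0)$ and $b(\omega)=\operatorname{sd}_\sigma(R^\omega)/(1-\gamma)$. Both depend only on $\Sigma$, as do
$$U=\min_\omega\{a(\omega)+b(\omega)\},\qquad L=\max\Big\{0,\ \sup_\omega\{a(\omega)-b(\omega)\}\Big\}.$$
We call $U^2$ the *shaped volatility*. The bound of [2] is $b(0)^2$.
- $\sigma$ is the occupancy law of $z$. We write $W$ for the supremum of $\operatorname{sd}(G)$ over all instances with the same $\sigma$.
- A *segment* $(S_t,R_t,\dots,R_{t+T-1},S_{t+T})$ is one transition of the window chain $\bar S_t=(S_t,R_t,\dots,R_{t+T-2},S_{t+T-1})$. We write $U_T$ and $W_T$ for the bounds of this chain, with any features whose span contains $1,R_t,\dots,R_{t+T-2}$. The overlap of consecutive reward windows is a linear relation recorded in $\Sigma$, so every instance with the same $\Sigma$ inherits it.

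## 2 Algorithm Details

Up to a rescaling of $\lambda$, STOPS and its predecessor MVPI [3] maximize $J-\lambda b(0)^2$, a lower bound on $J^G_\lambda$. This bound can be poor, as noted in [5]. The reward sequence $1,0,1,0,\dots$ carries no risk, yet it is charged a variance of order $(1-\gamma)^{-2}$. For this sequence, $U_2=0$.

Shaped volatility fits the same algorithmic template. For features of the state, $y\in\mathbb R$ and $\alpha\in[0,1)$, put

$$\mathcal L(\pi,\omega,y,\alpha)=J(\pi)-\lambda\Big[\frac{a(\omega)^2}{\alpha}+\frac{\mathbb E_\sigma(R^\omega-y)^2}{(1-\alpha)(1-\gamma)^2}\Big],$$

where $0/0=0$. The bracket is jointly convex in $(\omega,y,\alpha)$, and its infimum is $U^2$.

> **Algorithm 1: STOPS and its shaped version**
>
> For $k=1,\dots,K$:
>
> **Step 1.** *STOPS:* set $\omega=0$, $\alpha=0$ and $y=(1-\gamma)J(\pi_k)$.
> *Shaped:* update $(\omega,y,\alpha)$ so that $\mathcal L(\pi_k,\cdot)$ does not decrease. For fixed $\alpha>0$, the best update is a least-squares fit.
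>
> **Step 2.** Form the augmented reward
> $$\tilde r=r-\frac{\lambda\,(r+\gamma\Phi_\omega(s')-\Phi_\omega(s)-y)^2}{(1-\alpha)(1-\gamma)}.$$
>
> **Step 3.** Set $\pi_{k+1}\propto\pi_k\exp(\eta\tilde Q_{\pi_k})$, where $\tilde Q$ is the action-value function of $\tilde r$.

In a finite MDP with exact evaluation, $\mathcal L$ never decreases, for any $\eta>0$. Indeed, with the auxiliary variables fixed, $\mathcal L$ is the expected return of $\tilde r$ plus a constant. Step 3 does not lower the mean of $\tilde Q_{\pi_k}$ in any state, so policy improvement applies. By Theorem 1 below, $\mathcal L\le J^G_\lambda$ throughout. We make no claim of global convergence.

The potential in Step 1 minimizes a regularized mean *squared TD error*, a criterion known to be wrong for learning values [6, §11.5]. Theorem 1 shows that it is the right criterion for bounding risk.

## 3 Theoretical Analysis Details

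### 3.1 Overview

Each result identifies the best bound for one kind of information.

| Information | Best bound on $\mathbb V(G)$ | Route |
|---|---|---|
| Transition moments $\Sigma$ | $U^2$ | Lemmas 1, 2, 3 → Theorem 1 |
| $\Sigma$, with $V$ in the feature span | Eq. (3) | Lemmas 1, 3 → Theorem 2 |
| Transition law $\sigma$ | Eq. (4) | Lemma 4 → Theorem 3 |

Theorem 4 compares the first and third bounds with the true variance as segments grow. Section 3.2 gives the assumptions and Section 3.3 the statements. The proofs follow, with that of Lemma 3 last.

### 3.2 Additional Assumptions

Theorems 1, 2(i) and 3 use neither of the following assumptions.

**Assumption 1** (Realizable critic). $V=\Phi_{\omega_*}$ for some $\omega_*$.

**Assumption 2** (Ergodicity). The instance is finite, irreducible, aperiodic and started in its stationary law. Its asymptotic variance $v^2=\lim_n n^{-1}\mathbb V(\sum_{t<n}R_t)$ is positive.

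Assumption 1 is a finite-dimensional analogue of the function-class assumption in [1]. Action values are covered by treating state-action pairs as states.

Later work on the volatility objective concerns how to optimize it [1, 3, 7]. We know of no sharpening of the inequality of [2] from short-term data. The return variance can also be estimated directly, but tabular guarantees require samples from every state [8, 9]. The bounds here involve only features and rewards.

Variance bounds for discounted sums of stationary processes go back at least to Shiller [10]. Worst-case risk under overlapping marginals or partial covariances is studied in [11, 12]. There the constraints are given separately for specified groups of variables. Here the horizon is infinite and only a discounted average over time is known.

### 3.3 Major Results

**Theorem 1** (Optimality of Shaped Volatility).

(i) Every instance satisfies $L\le\operatorname{sd}(G)\le U$.

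(ii) Every law on $\mathbb R$ with mean $J$ and standard deviation in $(L,U)$ is the return law of an instance with the same $\Sigma$.

Thus $U^2$ is the smallest function of $\Sigma$ that bounds the return variance. No surrogate computed from $\Sigma$ can certify a larger mean-variance value than $J-\lambda U^2$. Three further consequences follow.

- **Other risk measures.** For laws with mean $J$ and standard deviation $s$, the lower-tail CVaR at level $p$ is at least $J-s\sqrt{(1-p)/p}$, with equality for a two-point law. So $J-U\sqrt{(1-p)/p}$ is a valid bound, and it is the best one whenever $L<U$.
- **Two rewards already improve on [2].** Take a stationary instance with unit reward variance and lag-one correlation $\theta$. For the potential $\omega R_t$, the right derivative of $a+b$ at $0$ is $-\gamma(1-\theta)/(1-\gamma)$. Hence $U_2<b(0)$ unless the reward never changes.
- **The bound becomes exact.** Suppose $|R_t|\le r_{\max}$. The potential $\sum_{j\le T-2}\gamma^jR_{t+j}$ has shaped reward $\gamma^{T-1}R_{t+T-1}$. Since $a\le\operatorname{sd}(G)+b$, we get $U_T\le\operatorname{sd}(G)+2\gamma^{T-1}r_{\max}/(1-\gamma)$.

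**Theorem 2** (Accurate Critic).

(i) Let $\|\hat V-V\|\le\varepsilon$ and $\rho=\|R+\gamma\hat V'-\hat V\|$. Then
$$\mathbb E\big(G-\hat V(S_0)\big)^2\le\frac{\rho^2}{(1-\gamma)^2}-\Big(\frac{\sqrt\gamma\,\rho}{1-\gamma}-\varepsilon\Big)_+^2.\tag{2}$$
For every $\rho$ and $\varepsilon$, some instance attains equality.

(ii) Among instances that satisfy Assumption 1 and share $\Sigma$, the largest return variance is
$$a(\omega_*)^2+\frac{\|R^{\omega_*}\|^2}{1-\gamma}.\tag{3}$$

The relation between return variance and squared TD errors is classical [13, 14]. What Theorem 2 adds is optimality and the exact cost of critic error.

The comparison instances in Theorems 1 and 2(ii) may have unbounded rewards. A known reward range is information beyond $\Sigma$. The next theorem uses everything that a transition reveals.

**Theorem 3** (Full Transition Law). Consider a finite instance.

(i) The supremum defining $W$ is attained by a finite instance, and
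$$(1-\gamma)^2W^2=\mathbb V_\sigma(R)-\max_{(f_y)}\ \mathbb E_\sigma\inf_{y\in\mathbb R}\big[(R-y)^2+\gamma f_y(\phi')-f_y(\phi)\big],\tag{4}$$
where each $f_y$ is a nonnegative function of the feature vector.

(ii) Let $\hat B$ be computed from $n$ independent transitions drawn from the occupancy, each showing its reward and the names and features of its two states. Suppose $\Pr(\hat B\ge\mathbb V(G))\ge1-\delta$ in every finite instance. Then for every $N$, the states of the given instance can be split into $2N$ copies, without changing the law of the feature and reward process, so that
$$\Pr(\hat B\ge W^2)\ge1-\delta-n^2/N.$$

So on large state spaces no valid confidence bound improves on $W^2$. In (4), the auxiliary variable $y$ of STOPS reappears, with a separate potential for each of its values.

**Theorem 4** (Price of Short Segments). Fix a chain satisfying Assumption 2. Let $\gamma\to1$ and $T\to\infty$ with $(1-\gamma)T\to\tau<\infty$.

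(i) If $\tau=0$, then $U_T^2/\mathbb V(G)$ and $W_T^2/\mathbb V(G)$ are both asymptotic to $2/((1-\gamma)T)$.

(ii) If $\tau>0$, then
$$\frac{U_T^2}{\mathbb V(G)}\to\Psi(\tau):=\min_{\kappa>1}\frac{2\kappa^2(\kappa\coth\kappa\tau-1)}{\kappa^2-1},\qquad\liminf\frac{W_T^2}{\mathbb V(G)}\ge\coth\frac\tau2\ge\frac{\Psi(\tau)}{1.4}.$$

These limits depend on neither the chain nor the features. A linear filter of $T$ rewards is therefore asymptotically optimal for short segments, and within a factor $1.4$ of optimal for every $\tau$. At $\tau=1$, both ratios eventually lie between $2.16$ and $2.37$. We do not determine the exact limit of $W_T^2/\mathbb V(G)$ for $\tau>0$.

### 3.4 Proof of Theorem 1

We may assume that the coordinates of $\phi$ are linearly independent under $\|\cdot\|$. A redundant coordinate can be deleted and then restored in the comparison instance.

For vectors $u,u^+$ in any Hilbert space and $y=(u-\gamma u^+)/(1-\gamma)$, expanding $u=(1-\gamma)y+\gamma u^+$ gives

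$$\frac{\|u\|^2-\gamma\|u^+\|^2}{1-\gamma}=\|y\|^2-\gamma\|u^+-y\|^2.\tag{5}$$

**Lemma 1** (Energy Identity). Let $\|u\|<\infty$ and $y=(u-\gamma u')/(1-\gamma)$. Then
$$\mathbb Eu_0=\mathbb E_\sigma y,\qquad\mathbb Eu_0^2=\|y\|^2-\gamma\|u'-y\|^2.$$
In particular, $\operatorname{sd}(u_0)\le\operatorname{sd}_\sigma(y)$.

*Proof.* Apply (1) to $u$ and to $u^2$, and use (5). ∎

The case $u_t=G_t$ is the inequality of [2]. The next lemma rests on the standard way of extending a contraction by one vector [15].

**Lemma 2** (Range of Norms). Let $\mathcal Y$ be a subspace of a Euclidean space, and let $X$ be a vector in that space. Let $C:\mathcal Y\to\mathcal H$ be a linear contraction into a Euclidean space, and suppose $C$ is not onto. Put
$$U=\min_{Y\in\mathcal Y}\{\|CY\|+\|X-Y\|\},\qquad L=\max\Big\{0,\sup_{Y\in\mathcal Y}\{\|CY\|-\|X-Y\|\}\Big\}.$$
For each $s\in(L,U)$ there are $g\in\mathcal H$ and $\eta>0$ such that $\|g\|=s$ and
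$$\|g-CY\|^2\le\|X-Y\|^2-\eta\quad\text{for all }Y\in\mathcal Y.$$

*Proof.* Let $Y_0$ be the projection of $X$ on $\mathcal Y$. Put $\beta=\|X-Y_0\|$ and $D=(I-CC^*)^{1/2}$. Consider the ellipsoid
$$\mathcal G=\{CY_0+\beta De:\|e\|\le1\}.$$
The row operator $[C\ \ D]$ has norm one. Hence $g=CY_0+\beta De$ satisfies
$$\|g-CY\|^2\le\|Y_0-Y\|^2+\beta^2\|e\|^2=\|X-Y\|^2-\beta^2(1-\|e\|^2).\tag{6}$$

For $\|\xi\|\le1$, direct minimization gives
$$h(\xi):=\inf_Y\{\langle\xi,CY\rangle+\|X-Y\|\}=\langle\xi,CY_0\rangle+\beta\sqrt{1-\|C^*\xi\|^2}.$$
On unit vectors, $h$ is the support function of $\mathcal G$. It depends only on $C^*\xi$, and $C^*$ has a nontrivial kernel. So its maxima over the unit sphere and the unit ball agree. By the minimax theorem,
$$\max_{g\in\mathcal G}\|g\|=\max_{\|\xi\|\le1}h(\xi)=U.$$
The distance from the origin to $\mathcal G$ is $\max\{0,\max_{\|\xi\|=1}-h(\xi)\}=L$.

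If $L<U$, then $\beta>0$. The points with $\|e\|<1$ form a connected dense subset of $\mathcal G$, so one of them has norm $s$. Apply (6) to it. ∎

The last ingredient turns Hilbert-space data into an MDP. Its proof is in Section 3.8.

**Lemma 3** (Realization). Let $r$ be a vector and let $\psi,\psi^+$ be $k$-tuples of vectors in a real Hilbert space. Assume that $\psi$ is linearly independent and that $\psi_1=\psi_1^+$. Let $Z_0$ be a random vector in $\mathbb R^k$ with first coordinate $1$. Suppose that:

- (A) $\|x^\top\psi\|^2-\gamma\|x^\top\psi^+\|^2=(1-\gamma)\mathbb E(x^\top Z_0)^2$ for all $x\in\mathbb R^k$.
- (B) No nonzero $x\in\mathbb C^k$ satisfies $x^\top\psi^+=z\,x^\top\psi$ with $\gamma|z|^2=1$.

Then some instance has initial feature vector $Z_0$ and has the Gram matrix of $(\psi,r,\psi^+)$ as its transition moments.

Moreover, suppose $r+\gamma x^\top\psi^+-x^\top\psi$ is orthogonal to $\psi$. Then in this instance the shaped reward $R^x_t$ vanishes for $t\ge1$, and $R^x_0$ is centered and independent of the initial state.

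The original pair $(\phi,\phi')$ satisfies (B). Indeed, suppose $x^\top\phi'=z\,x^\top\phi$ with $\gamma|z|^2=1$. Applying (1) to $|x^\top\phi|^2$ gives $x^\top\phi(S_0)=0$. Then $x^\top\phi(S_t)=0$ for all $t$, so $x=0$.

*Proof of Theorem 1.* Lemma 1 with $u_t=G_t-\Phi_\omega(S_t)$ gives $\operatorname{sd}(G-\Phi_\omega(S_0))\le b(\omega)$. The triangle inequality proves (i).

For (ii), let $\Gamma$ have the prescribed law, with standard deviation $s\in(L,U)$. Put
$$X=\frac R{1-\gamma},\qquad Y_\omega=\frac{\Phi_\omega-\gamma\Phi_\omega'}{1-\gamma}.$$

*First, we choose the initial law.* By Lemma 1, sending the centered $Y_\omega$ to the centered $\Phi_\omega(S_0)$ defines a contraction $C$. Let $\mathcal H$ be its range with one dimension added. Apply Lemma 2 to the centered $X$, and let $c_i$ be the inner product of the resulting $g$ with the centered $\phi_i(S_0)$.

The matrix $\operatorname{Cov}\phi(S_0)-cc^\top/s^2$ is positive semidefinite. Take a centered vector $\chi$ with this covariance, independent of $\Gamma$. As in [16], put
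$$\zeta=\mathbb E\phi(S_0)+c(\Gamma-J)/s^2+\chi.$$
Then $\zeta$ has the first two moments of $\phi(S_0)$, and $\mathbb V(\Gamma-\omega^\top\zeta)\le b(\omega)^2-\eta$ for all $\omega$.

*Second, we add a hidden coordinate that carries the return.* Define
$$Q(t,\omega)=\|tX+Y_\omega\|^2-\mathbb E(t\Gamma+\omega^\top\zeta)^2.$$
The two expressions being squared have equal means, so $Q(1,\omega)\ge\eta$. By Lemma 1, $Q(0,\omega)=\gamma\|\Phi'_\omega-Y_\omega\|^2$.

Let $\bar\omega$ minimize $Q(1,\cdot)$, with minimum $\bar\eta>0$. Then $Q(t,\omega)=Q(0,\omega-t\bar\omega)+\bar\eta t^2$. Enlarge the Hilbert space of processes by an orthogonal unit vector $\mathbf n$, and set
$$\Delta=Y_{\bar\omega}-\Phi'_{\bar\omega}+\sqrt{\bar\eta/\gamma}\;\mathbf n,\qquad g^+=X+\Delta,\qquad g^-=R+\gamma g^+.$$
By construction, $Q(t,\omega)=\gamma\|t\Delta+\Phi'_\omega-Y_\omega\|^2$. Apply (5) to $u=tg^-+\Phi_\omega$ and $u^+=tg^++\Phi'_\omega$, for which $y=tX+Y_\omega$. This gives
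$$\frac{\|u\|^2-\gamma\|u^+\|^2}{1-\gamma}=\|tX+Y_\omega\|^2-Q(t,\omega)=\mathbb E(t\Gamma+\omega^\top\zeta)^2.$$
This is condition (A) for $\psi=(\phi,g^-)$, $\psi^+=(\phi',g^+)$ and $Z_0=(\zeta,\Gamma)$.

The tuple $\psi$ is independent because $g^-$ has a component along $\mathbf n$. For (B), suppose $x^\top\psi^+=z\,x^\top\psi$. Comparing components along $\mathbf n$ shows that either $z=1/\gamma$, so that $\gamma|z|^2\ne1$, or the last entry of $x$ is zero. The second case was excluded above.

*Third, we realize the data.* Apply Lemma 3 with $r=R$, and keep the first $d$ coordinates as features. The new instance has transition moments $\Sigma$. Let $g_t$ denote the remaining coordinate. Since $R-g^-+\gamma g^+=0$, the new rewards satisfy $R_t=g_t-\gamma g_{t+1}$ almost surely. Also $\gamma^tg_t\to0$ in $L^2$, because $(g_t)$ has finite norm. The return telescopes to $g_0=\Gamma$. ∎

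### 3.5 Proof of Theorem 2

(i) Put $\hat\delta=R+\gamma\hat V'-\hat V$ and $u_t=G_t-\hat V(S_t)$. Lemma 1 gives
$$\mathbb Eu_0^2=\frac{\rho^2}{(1-\gamma)^2}-\gamma\Big\|u'-\frac{\hat\delta}{1-\gamma}\Big\|^2.$$
Condition on the history up to $S_{t+1}$. This replaces $u'$ by $(V-\hat V)'$ and does not increase the last norm. Since $\|(V-\hat V)'\|\le\varepsilon/\sqrt\gamma$, the triangle inequality gives (2).

For equality, take $\hat V=0$ and a fixed initial state. Let the first step draw a fair sign $\chi$, which the state remembers along with the time. Let $R_t=c\chi\beta^t$, with $\beta\in[0,1]$ and $c$ chosen so that $\|R\|=\rho$. Then $V(S_0)=0$ and
$$G_{t+1}=V(S_{t+1})=\frac{\beta R_t}{1-\gamma\beta}.$$
Every step above is an equality for $\varepsilon=\|V\|=\sqrt\gamma\beta\rho/(1-\gamma\beta)$. These values cover $[0,\sqrt\gamma\rho/(1-\gamma)]$. For larger $\varepsilon$, take $\beta=1$.

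(ii) The vector $\omega_*$ solves $\mathbb E_\sigma[\phi R^\omega]=0$. The solution is unique because
$$\langle\Phi_\omega,\Phi_\omega-\gamma\Phi_\omega'\rangle\ge(1-\sqrt\gamma)\|\Phi_\omega\|^2.$$
So (3) depends only on $\Sigma$. It is an upper bound by (2) with $\varepsilon=0$, since $\mathbb V(G)=\mathbb V(V(S_0))+\mathbb E(G-V(S_0))^2$.

Now apply Lemma 3 to $(\phi,R,\phi')$ with $Z_0=\phi(S_0)$ and $x=\omega_*$. The resulting instance has value function $\Phi_{\omega_*}$ and return $\Phi_{\omega_*}(S_0)+R_0^{\omega_*}$. The two terms are independent, and the second has variance $\|R^{\omega_*}\|^2/(1-\gamma)$. ∎

### 3.6 Proof of Theorem 3

View the support $\mathcal E$ of $\sigma$ as a finite set of edges $e=(x,r,x')$. For a measure $m$ on $\mathcal E$, let $m_-$ and $m_+$ be the marginals of $x$ and $x'$. Define the polytope
$$\mathcal K=\{m\text{ a probability on }\mathcal E:\ m_-\ge\gamma m_+\}.$$
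By (1), $\sigma\in\mathcal K$. So every vertex of the graph has an outgoing edge. The following fact about occupancy measures is standard.

**Lemma 4** (Flows). Every infinite path $(e_t)$ has occupancy $(1-\gamma)\sum_t\gamma^t\delta_{e_t}\in\mathcal K$. Every $m\in\mathcal K$ is the transition law of a finite instance.

*Proof.* The first claim is (1). For the second, start from $(m_--\gamma m_+)/(1-\gamma)$ and leave $x$ along $e$ with probability $m(e)/m_-(x)$. Then $m_-$ solves the occupancy equation of this chain, which has a unique solution. ∎

*Proof of Theorem 3.* (i) We use an envelope argument of the kind familiar from [17]. The reward variance under $m$ is the concave function
$$\operatorname{var}(m)=\min_y\langle(r-y)^2,m\rangle.$$
Let $m_i$ be the extreme points of $\mathcal K$. By linear programming duality,
$$\Theta:=\min_{p\ge0,\ \sum p_im_i=\sigma}\ \sum_ip_i\operatorname{var}(m_i)=\max\{\langle c,\sigma\rangle:\langle c,m_i\rangle\le\operatorname{var}(m_i)\text{ for all }i\}.$$
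By concavity, a feasible $c$ satisfies $\langle c,m\rangle\le\operatorname{var}(m)$ on all of $\mathcal K$.

Take any instance with law $\sigma$, and let $\hat m$ be the occupancy of its random path. Then $\mathbb E\hat m=\sigma$ and $\langle r,\hat m\rangle=(1-\gamma)G$. The law of total variance gives
$$(1-\gamma)^2\mathbb V(G)=\mathbb V_\sigma(R)-\mathbb E\operatorname{var}(\hat m)\le\mathbb V_\sigma(R)-\Theta.$$
For equality, draw a hidden index $i$ from the optimal $p$ and run the instance of $m_i$. The conditional mean of $(1-\gamma)G$ given $i$ already has variance $\mathbb V_\sigma(R)-\Theta$.

It remains to identify $\Theta$ with the maximum in (4). Given $f_y\ge0$, let $c(e)$ be the infimum in (4). For all $m\in\mathcal K$ and all $y$,
$$\langle c,m\rangle\le\langle(r-y)^2,m\rangle-\langle f_y,m_--\gamma m_+\rangle\le\langle(r-y)^2,m\rangle.$$
Hence $\langle c,\sigma\rangle\le\Theta$.

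Conversely, take an optimal $c$. Let $f_y(x)$ be the minimum of $\sum_t\gamma^t[(r_t-y)^2-c(e_t)]$ over paths from $x$. It is nonnegative by Lemma 4. Bellman's inequality gives $c(e)\le(r-y)^2+\gamma f_y(x')-f_y(x)$ for every $y$. So this family attains $\Theta$.

(ii) In both the given instance and the extremal one, replace $S_t$ by $(S_t,I,t\bmod2)$. Here $I$ is uniform on $\{1,\dots,N\}$, independent of the rest, and fixed along the trajectory. Name the states by a uniformly random injection into a common finite set.

With probability at least $1-n^2/N$, the $n$ transitions have distinct values of $I$. On that event, the $2n$ names are distinct, uniformly distributed, and independent of the features and rewards. The data then have the same law in both instances.

In the extremal instance, $\hat B\ge W^2$ with probability at least $1-\delta$. The claim therefore holds on average over namings of the given instance, and hence for one of them. ∎

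### 3.7 Proof of Theorem 4

Center the rewards and extend the stationary chain to negative times. Gordin's decomposition [18] writes $R_t=D_t+h(S_t)-h(S_{t+1})$, where $h$ solves the Poisson equation. The $D_t$ are bounded martingale differences with variance $v^2$. Summation by parts gives, for summable weights $(c_j)_{j\in\mathbb Z}$,

$$\operatorname{sd}\Big(\sum_jc_jR_j\Big)=v\Big(\sum_jc_j^2\Big)^{1/2}+O\Big(\sum_j|c_j-c_{j-1}|\Big).\tag{7}$$

In particular, $\mathbb V(G)\sim v^2/(2(1-\gamma))$. For functions on $[0,1]$, a dot denotes the derivative and $\|\cdot\|_2$ the $L^2$ norm.

**Upper bound on $U_T$.** Fix a smooth $q$ with $q(0)=1$ and $q(1)=0$, and put $p=-(\dot q+\tau q)$. Use the potential $\sum_{j=0}^{T-2}q_jR_{t+j}$, where $q_j=q((j+1)/T)$.

In the shaped reward, $R_t$ has weight $1-q_0=O(1/T)$. For $1\le j<T$, the reward $R_{t+j}$ has weight
$$\gamma q_{j-1}-q_j=p(j/T)/T+o(1/T).$$
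These weights have total variation $O(1/T)$. Two applications of (7) give

$$(1-\gamma)\sqrt T\,U_T/v\le\tau\|q\|_2+\|p\|_2+o(1).\tag{8}$$

For $\tau=0$, take $q(u)=1-u$. Since $W_T\le U_T$, this proves both upper bounds in (i).

For $\tau>0$ and $\kappa\ge1$, take $q(u)=\sinh(\kappa\tau(1-u))/\sinh\kappa\tau$. Then $\tau p-\dot p=(\kappa^2-1)\tau^2q$. Integrating the derivative of $pq$ gives

$$(\kappa^2-1)\tau^2\|q\|_2^2+\|p\|_2^2=p(0)=\tau(\kappa\coth\kappa\tau-1).\tag{9}$$

For $\kappa>1$, Cauchy–Schwarz yields
$$(\tau\|q\|_2+\|p\|_2)^2\le\frac{\kappa^2}{\kappa^2-1}\,p(0).\tag{10}$$
Hence $\limsup U_T^2/\mathbb V(G)\le\Psi(\tau)$.

**Lower bound on $U_T$.** Let $\tau>0$. Equality holds in (10) when
$$(\kappa^2-1)\tau\|q\|_2=\|p\|_2.\tag{11}$$
Such a $\kappa$ exists by continuity. At $\kappa=1$ only the left side vanishes, and as $\kappa\to\infty$ the two sides have orders $\kappa^{3/2}$ and $\kappa^{1/2}$. Fix this $\kappa$. Then $\|\tau p-\dot p\|_2=\tau\|p\|_2$.

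Let $\ell=\lceil\sqrt T\rceil$ and $c_i=p(\max\{i,0\}/T)$. Define
$$F=\sum_{i=-\ell}^{T-1}c_iD_i,\qquad F^-=\sum_{i=-\ell}^{T-1}c_iD_{i-1}.$$
Let $\Phi$ be *any* function of the window, with shaped reward $R^\Phi$. Stationarity gives
$$\mathbb E[FR_0]=\mathbb E[FR_0^\Phi]+\mathbb E[(F-\gamma F^-)\Phi(\bar S_0)].\tag{12}$$
The left side equals $p(0)\,\mathbb E[D_0\sum_{j=0}^{\ell}R_j]$, which tends to $p(0)v^2$. Also $\operatorname{sd}(F)\sim v\sqrt T\|p\|_2$. For the last term, write
$$F-\gamma F^-=\sum_{i=-\ell}^{T-2}(c_i-\gamma c_{i+1})D_i+c_{T-1}D_{T-1}-\gamma c_{-\ell}D_{-\ell-1}.$$

- The sum has standard deviation asymptotic to $vT^{-1/2}\|\tau p-\dot p\|_2$, and hence to $v(1-\gamma)\sqrt T\|p\|_2$.
- $D_{T-1}$ is orthogonal to every function of $\bar S_0$.
- By the Markov property and geometric ergodicity, the covariance of $D_{-\ell-1}$ with $\Phi(\bar S_0)$ is at most $e^{-\Omega(\ell)}\operatorname{sd}\Phi$ in absolute value.

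Cauchy–Schwarz in (12) now gives, uniformly in $\Phi$,
$$p(0)v^2\le(1+o(1))\,v\|p\|_2(1-\gamma)\sqrt T\Big[\operatorname{sd}\Phi+\frac{\operatorname{sd}R^\Phi}{1-\gamma}\Big].$$
By (9) and (11), $p(0)/\|p\|_2=\tau\|q\|_2+\|p\|_2$. So (8) is asymptotically an equality for this $\kappa$, and $U_T^2/\mathbb V(G)\to\Psi(\tau)$.

**Lower bound on $W_T$.** Let $P$ be the transition matrix and $\mu$ its stationary law. Fix $\epsilon\in(0,1)$ and put $\theta=(1-\epsilon)/(1+\epsilon)$. Choose a constant $\ell$ such that $|P^j(s,s')/\mu(s')-1|\le\epsilon$ for all $j\ge\ell$ and all $s,s'$.

Draw a closed path of $N=T+\ell$ transitions, with probability proportional to the product of its transition probabilities. Repeat it forever. Every length-$T$ segment of this periodic process has the same law $m$. Its density with respect to the true segment law is
$$\frac{P^\ell(s_T,s_0)}{\mu(s_0)\operatorname{tr}P^N}\in[\theta,1/\theta].$$
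The true law is therefore $\theta m+(1-\theta)\tilde m$ for a probability $\tilde m$ with $\tilde m_-=\tilde m_+$. Lemma 4 realizes $\tilde m$. Mixing the two processes gives an instance with exactly the true segment law.

The periodic process has return $\tilde G=(1-\gamma^N)^{-1}\sum_{j<N}\gamma^jR_j$. By the lower density bound and (7),
$$(1-\gamma^N)\operatorname{sd}(\tilde G)\ge\sqrt\theta\,v\Big(\frac{1-\gamma^{2T}}{1-\gamma^2}\Big)^{1/2}-O(\ell).$$
The first term tends to infinity, and $W_T^2\ge\theta\,\mathbb V(\tilde G)$. Hence
$$\frac{W_T^2}{\mathbb V(G)}\ge(\theta^2-o(1))\frac{1+\gamma^T}{1-\gamma^T}.$$
Letting $\epsilon\to0$ gives the remaining lower bounds in (i) and (ii).

**The constant $1.4$.** Use (8) with $\kappa=1$. Then $\|p\|_2^2=\tau(\coth\tau-1)$ and
$$2\tau\|q\|_2^2=\coth\tau-\tau/\sinh^2\tau\le\tanh\tau.$$
Put $z=e^{-\tau}$, so that $\tanh\tau\le1-z^2$. We obtain
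$$\Psi(\tau)\le\frac{(1+2z-z^2)^2}{1-z^2}=\Big(4-(1+z)-\frac2{1+z}\Big)^2\coth\frac\tau2\le(4-2\sqrt2)^2\coth\frac\tau2.$$
Finally, $(4-2\sqrt2)^2<1.4$. ∎

### 3.8 Proof of Lemma 3

Project onto the span of $\psi$ to write $\psi^+=A\psi+\epsilon$ and $r=c^\top\psi+\epsilon_0$, with residuals orthogonal to $\psi$. Let $M$ and $N$ be the Gram matrices of $\psi$ and $\epsilon$, and let $\Lambda=\mathbb EZ_0Z_0^\top$. Condition (A) reads

$$M=\gamma AMA^\top+(1-\gamma)\Lambda+\gamma N.\tag{13}$$

Suppose $x^\top A=zx^\top$ with $x\ne0$. Then
$$(1-\gamma|z|^2)\,x^\top M\bar x=(1-\gamma)\,x^\top\Lambda\bar x+\gamma\,x^\top N\bar x.$$
Since $M$ is positive definite, $\gamma|z|^2\le1$. Equality would force $x^\top\epsilon=0$, contradicting (B). So $\sqrt\gamma A$ has spectral radius below one, and (13) gives

$$M=\sum_{t\ge0}\gamma^tA^t\big[(1-\gamma)\Lambda+\gamma N\big](A^\top)^t.\tag{14}$$

Let $(e_0,e)$ be a centered random vector, independent of $Z_0$, whose covariance is $(1-\gamma)^{-1}$ times the Gram matrix of $(\epsilon_0,\epsilon)$. Define
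$$Z_{t+1}=AZ_t+e\,\mathbf 1\{t=0\},\qquad R_t=c^\top Z_t+e_0\mathbf 1\{t=0\}.$$
This is an instance with state $(Z_t,\min\{t,1\})$ and features $Z_t$, in which $(e_0,e)$ serves as the first action. The first feature stays equal to $1$ because $\psi_1^+=\psi_1$.

Summing over time shows that $\mathbb E_\sigma ZZ^\top$ is the series (14), and hence equals $M$. Under $\mathbb E_\sigma$, the noise terms are orthogonal to $Z$ and have the Gram matrix of $(\epsilon_0,\epsilon)$. So all transition moments match.

Under the final hypothesis of the lemma, $c+\gamma A^\top x-x=0$. The shaped reward is then $(e_0+\gamma x^\top e)\mathbf 1\{t=0\}$, as claimed. ∎
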